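# The Smallest Banach Space for Distance-Based Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how small the Rademacher complexity of a Banach space can be if it has to contain a given metric space, a question raised by von Luxburg and Bousquet (2004). We show that for every separable metric space of diameter one, every distribution on it and every sample size $n$, there is an embedding of distortion 4 whose linear classifiers have complexity at most $C/\sqrt n$. The constant is universal, so no dimension or covering number enters. We also find the optimal worst case rate for every fixed distortion $D$. It is of order $1$ for $D<3$, of order $n^{-1/3}$ for $3\le D<4$, and of order $n^{-1/2}$ for $D\ge 4$. For conditional Rademacher averages there is a single jump, from $1$ to $n^{-1/2}$, at $D=2$. Finally, at every finite distortion the embedding has to depend on both the distribution and the sample size. The main tools are an exact dual formula in the Arens-Eells space and an information-theoretic inequality for transportation costs.

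## 1. Introduction

The error bounds for support vector machines do not depend on the dimension, because linear functionals of norm one have Rademacher complexity at most $1/\sqrt n$ on the unit ball of any Hilbert space. In this article we ask whether the same can be achieved for data from an arbitrary metric space, while keeping all distances.

Large margin classifiers on a metric space are obtained by embedding it into a Banach space. Von Luxburg and Bousquet (2004) use the Arens-Eells space, whose dual consists of all Lipschitz functions. Hein et al. (2005) use the Kuratowski embedding, which leads to combinations of distance functions. In both cases the complexity bounds involve covering numbers, and they deteriorate with the dimension (see also Gottlieb et al., 2014). In their discussion, von Luxburg and Bousquet ask for the space of least Rademacher complexity that contains the data space isometrically. They also ask whether something can be gained by allowing distortion.

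We answer both questions in the worst case. Let $r_n(D)$ be the smallest complexity that embeddings of distortion $D$ can guarantee for all spaces of diameter one and all distributions. We will prove that

$$r_n(D)\asymp\begin{cases}1&\text{if }1\le D<3,\\ n^{-1/3}&\text{if }3\le D<4,\\ n^{-1/2}&\text{if }D\ge4.\end{cases}$$

Isometric embeddings therefore give no general guarantee, whereas a factor 4 in the distances buys the Hilbert space rate in every metric space.

Classical embeddings do not give this. An $N$-point space may need distortion of order $\log N$ in Hilbert space (Bourgain, 1985; Linial et al., 1995), and dimension $N^{c/D}$ in any normed space at distortion $D$ (Matoušek, 1996). Constant distortion in Hilbert space is possible on average (Abraham et al., 2011), but we require it for every pair. Dimension-free bounds are known for balls with a margin in $L_p$ (Ivanov et al., 2026). Closest to our setting, Ashlagi et al. (2026) show that distinguishing distance at most $r$ from distance more than $3r$ to an unknown center is learnable in every metric space, while combinations of distance functions with small margin need not be. Their positive results concern large margins and do not provide an embedding of small complexity.

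Section 2 collects notation and basic facts. Section 3 states the main theorems and derives the dual problem. The upper bounds are proved in Section 4 and the lower bounds in Section 5. The inequality behind the rate $n^{-1/2}$ is proved in the appendix.

## 2. Embeddings and Transportation Costs

Throughout, $(\mathcal X,d)$ is a separable metric space with at least two points and diameter at most 1, and $n\ge2$. We write $d_x=d(x,\cdot)$, and $\mathcal B$ for the set of 1-Lipschitz functions $\mathcal X\to[-1,1]$. The letter $C$ denotes universal constants.

A *$D$-embedding* is a map $\Phi$ from $\mathcal X$ into a Banach space such that

$$d(x,y)/D\le\|\Phi(x)-\Phi(y)\|\le d(x,y)\qquad\text{for all }x,y.$$

Let $X_1,\dots,X_n$ be iid with Borel distribution $P$ and empirical measure $P_n$, and let $\sigma_i$ be independent fair signs. The Rademacher complexity of the dual unit ball is

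$$R_n(\Phi,P)=E\Big\|\frac1n\sum_{i=1}^n\sigma_i\Phi(X_i)\Big\|.$$

If the points $X_i$ are fixed, we denote the same expression by $\hat R_n(\Phi)$.

A family $(f_{xy})_{x\ne y}$ in $\mathcal B$ is *$D$-norming* if $f_{xy}(x)-f_{xy}(y)\ge d(x,y)/D$ for all $x\neq y$. It defines the $D$-embedding $z\mapsto(f_{xy}(z))_{x\ne y}$ into the unit ball of an $\ell_\infty$-space. All embeddings that we construct have this form.

Now let $\mathcal X$ be finite. For a signed measure $\mu=\mu^+-\mu^-$ we write $\mu(f)=\sum_z\mu(z)f(z)$, also for vector-valued $f$, and $\|\mu\|_1=\sum_z|\mu(z)|$. The Arens-Eells norm is

$$\|\mu\|_{AE}=\max_{f\in\mathcal B}\mu(f).$$

It is a transportation cost (Weaver, 1999). Add a base point at distance 1 from all other points, which can supply or absorb any amount of mass. Whenever $\mu=\mu_1-\mu_2$ with $\mu_1,\mu_2\ge0$, the norm $\|\mu\|_{AE}$ is the least cost of a transport with supplies $\mu_1$ and demands $\mu_2$.

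We put $m_{xy}=\delta_x-\delta_y$ and extend the metric bilinearly by $d(\eta,\xi)=\sum_{z,z'}\eta(z)\xi(z')d(z,z')$. Since $d_z\in\mathcal B$,

$$|d(\eta,\xi)|\le\|\eta\|_1\|\xi\|_{AE}\le\|\eta\|_1\|\xi\|_1.\tag{1}$$

**Lemma 1 (Splitting a transport)** *For signed measures $\xi,\nu$ on a finite space there is a signed measure $\zeta$ with $|\zeta|\le|\nu|$ pointwise, $\|\zeta\|_1\le\|\xi\|_1$, and*

$$\|\xi-\zeta\|_{AE}+\|\zeta-\nu\|_{AE}\le\|\xi-\nu\|_{AE}.$$

*If $\xi=\lambda m_{xy}$ with $\lambda\ge0$ and $x\ne y$, the first term on the left can be replaced by*

$$\zeta^+(d_x)+\zeta^-(d_y)+\big(\lambda-\tfrac12\|\zeta\|_1\big)d(x,y).\tag{2}$$

**Proof** Take an optimal transport with supplies $\xi^++\nu^-$ and demands $\xi^-+\nu^+$. Subdivide the shipments so that each endpoint belongs to $\xi$, to $\nu$, or to the base point. Let $\zeta^+$ be the part of $\nu^+$ served by $\xi^+$, and let $\zeta^-$ be the part of $\nu^-$ that serves $\xi^-$. The shipments with an endpoint in $\xi$ form a transport for $\xi-\zeta$. The others form a transport for $\zeta-\nu$. This proves the first claim.

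For $\xi=\lambda m_{xy}$, the shipments between $\xi$ and $\zeta$ cost $\zeta^+(d_x)+\zeta^-(d_y)$. The remaining mass of $|\xi|$ is $2\lambda-\|\zeta\|_1$. It is either shipped from $x$ to $y$, where it is counted at both ends, or exchanged with the base point. Hence it costs at least $d(x,y)/2$ per unit. ■

**Lemma 2 (Rademacher averages)** *Deleting terms from a Rademacher sum does not increase its expected norm. Moreover, for an embedding $\Phi$ and distributions with $P\ge pQ$, $p>0$,*

$$E\|Q_n(\Phi)-Q(\Phi)\|\le2R_n(\Phi,Q),\qquad R_n(\Phi,Q)\le R_n(\Phi,P)/p.$$

**Proof** The first claim is Jensen's inequality and the second is symmetrization. For the third, averaging over subsamples shows that $R_m(\Phi,Q)$ is non-increasing in $m$. Write $P=pQ+(1-p)Q'$ and keep only the $N$ terms drawn from $Q$. Then $nR_n(\Phi,P)\ge E[NR_N(\Phi,Q)]\ge npR_n(\Phi,Q)$. ■

## 3. The Smallest Space

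### 3.1 Optimal Rates

We define

$$r_n(D)=\sup_{(\mathcal X,d),\,P}\ \inf_\Phi R_n(\Phi,P),\qquad \hat r_n(D)=\sup_{(\mathcal X,d),\,X_1,\dots,X_n}\ \inf_\Phi\hat R_n(\Phi).$$

In both cases $\Phi$ runs over the $D$-embeddings of the whole space $\mathcal X$. The symbol $\asymp$ means equality up to positive factors depending only on $D$. In the upper bounds these factors are universal.

**Theorem 3 (Complexity of the smallest space)** *We have $r_n(D)\asymp1$ for $1\le D<3$, $r_n(D)\asymp n^{-1/3}$ for $3\le D<4$, and $r_n(D)\asymp n^{-1/2}$ for $D\ge4$.*

**Theorem 4 (Conditional complexity)** *We have $\hat r_n(D)\asymp1$ for $1\le D<2$, and $\hat r_n(D)\asymp n^{-1/2}$ for $D\ge2$.*

The embeddings in Theorem 3 use no labels, but they depend on $P$ and $n$. Neither dependence can be removed.

**Theorem 5 (No universal embedding)**

1. *For all $D$ and $n$ there is a finite space on which every $D$-embedding satisfies $\sup_PR_n(\Phi,P)\ge1/(32D^2)$.*
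2. *For every positive sequence $\varepsilon_n\to0$ there are a compact space and a distribution $P$ such that every embedding of finite distortion satisfies $\limsup_nR_n(\Phi,P)/\varepsilon_n=\infty$.*

### 3.2 Derivation of the Dual Problem

Let $\mathcal X$ be finite and put $G=\frac1n\sum_i\sigma_i\delta_{X_i}$, where the points are either iid or fixed. A *witness* consists of a random pair $W=(x,y)$ of distinct points, coupled in any way with the points and signs, and a number $\lambda=\lambda(W)\ge0$. We write $\nu=E[G\mid W]$.

**Theorem 6 (Dual formula)** *The minimum of $E\|G(\Phi)\|$ over all $D$-embeddings with values in a unit ball equals*

$$\max_{\text{witnesses}}E\Big[\frac{\lambda\,d(x,y)}D-\|\lambda m_{xy}-\nu\|_{AE}\Big].\tag{3}$$

*It is attained by a $D$-norming family.*

**Proof** Such an embedding satisfies $\|\mu(\Phi)\|\le\|\mu\|_{AE}$ for all $\mu$. So for every witness,

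$$E\|G(\Phi)\|\ge E\|\nu(\Phi)\|\ge E\big[\lambda d(x,y)/D-\|\lambda m_{xy}-\nu\|_{AE}\big].$$

Conversely, the set $\mathcal B_{xy}=\{f\in\mathcal B:\ m_{xy}(f)\ge d(x,y)/D\}$ is a polytope, and it contains $d_y$. The minimax theorem gives

$$\min_{(f_w)\in\prod\mathcal B_w}E\max_wG(f_w)=\max_W\min_{(f_w)}E\,G(f_W)=\max_WE\min_{f\in\mathcal B_W}\nu(f).$$

By linear programming duality,

$$\min_{f\in\mathcal B_{xy}}\nu(f)=\max_{\lambda\ge0}\big[\lambda d(x,y)/D-\|\lambda m_{xy}-\nu\|_{AE}\big].$$

Thus the common value above is (3). Take a minimizer and replace $f_{xy}$ by $(f_{xy}-f_{yx})/2$. The new family is $D$-norming and closed under negation. It is still a minimizer because $G$ and $-G$ have the same law. Its embedding satisfies $\|G(\Phi)\|=\max_wG(f_w)$. ■

So the only obstacle to a small space is a random pair $(x,y)$ given which the signed sample looks, in transportation cost, like a multiple of $\delta_x-\delta_y$.

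## 4. Upper Bounds

The family $f_{xy}=d_y$ shows that $r_n(D)$ and $\hat r_n(D)$ are at most 1. We obtain the other bounds in two ways. The first is explicit and gives the optimal rate at distortion 3. The second uses Theorem 6 and gives the rate $n^{-1/2}$.

### 4.1 The Landmark Approach

We measure distances through a small set of landmarks and make local corrections where no landmark is near. This idea is familiar from distance oracles (Thorup and Zwick, 2005).

**Theorem 7 (Distortion 3)** *For all $P$ and $n$ there is a 3-embedding with $R_n(\Phi,P)\le Cn^{-1/3}$.*

**Proof** Let $K=\lceil n^{1/3}\rceil$. For a set $S$ of landmarks put $\rho=d(\cdot,S)$. Start with one landmark, and keep adding points that decrease $P(\rho)$ by more than $1/K$. We end with $|S|\le K$ and

$$P\big((\rho-d_c)_+\big)\le1/K\qquad\text{for all }c\in\mathcal X.\tag{4}$$

Define $v_x(z)=\max_{c\in S}(d(c,x)-d(c,z))$ and $u_x=(\rho-2d_x)_+$. Then $d_x-2\rho\le v_x\le d_x$. For a pair with $t=d(x,y)$ consider the pointwise medians

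$$g=\operatorname{med}(v_x,\ t/6,\ t/3-v_y),\qquad f=\operatorname{med}(t/3-d_y,\ g,\ d_x).$$

Both belong to $\mathcal B$. As $t/3-d_y\le f\le d_x$, we have $f(y)-f(x)\ge t/3$. So the functions $-f$ form a 3-norming family.

We claim that $g\le d_x+2u_x$. Where $d_x\ge t/6$, the first two entries of the median defining $g$ are at most $d_x$. Elsewhere the first entry is at most $d_x$, and the third satisfies

$$t/3-v_y\le t/3-(t-d_x)+2\rho\le5d_x-2t/3+2u_x\le d_x+2u_x.$$

By symmetry, $t/3-g\le d_y+2u_y$. Therefore $|f-g|\le2u_x+2u_y$, and

$$R_n(\Phi,P)\le E\sup_g\Big|\frac1n\sum_i\sigma_ig(X_i)\Big|+4E\sup_xP_n(u_x).$$

The function $g$ is determined by $t$ and the distances from $x$ and $y$ to the landmarks. It depends on these at most $2K+1$ parameters in a 2-Lipschitz way for the supremum norms. The covering numbers of this class are thus at most $(C/\varepsilon)^{2K+1}$. By Dudley's entropy bound, the first term is at most $C\sqrt{K/n}$.

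For the second term, let $X_j$ be a sample point nearest to $x$. Then $d(X_j,X_i)\le2d(x,X_i)$ for all $i$, so

$$nP_n(u_x)\le T_j:=\sum_i\big(\rho(X_i)-d(X_j,X_i)\big)_+.$$

Now fix $j$ and condition on $X_j$. The terms with $i\ne j$ are independent, lie in $[0,1]$, and have mean at most $1/K$ by (4). Hence $Ee^{T_j}\le e^{1+2n/K}$, which gives $E\max_jT_j\le\log n+1+2n/K$. Altogether,

$$R_n(\Phi,P)\le C\big(\sqrt{K/n}+1/K+(\log n)/n\big)\le Cn^{-1/3}.\qquad■$$

At distortion 4, an unlabeled sample already brings us within a logarithmic factor of the optimum.

**Proposition 8 (Embedding from unlabeled points)** *From $n$ further independent points with law $P$ one can construct a 4-embedding with $E\,R_n(\Phi,P)\le C\sqrt{(\log n)/n}$.*

**Proof** Use these points as the landmarks, and let $t=d(x,y)$. If $\min(\rho(x),\rho(y))\le3t/8$, some landmark $c$ satisfies $|d_c(x)-d_c(y)|\ge t/4$, and we take $f_{xy}=\pm d_c$. These at most $2n$ functions contribute at most $C\sqrt{(\log n)/n}$.

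Otherwise put $r=t/8$ and $f_{xy}=(r-d_x)_+-(r-d_y)_+$. These functions contribute at most $2EN/n$, where $N$ is the largest number of training points in a ball with center $x$ and radius $r<\rho(x)/3$. If $N\ge k$, some $X_j$ has $k-1$ other training points and no landmark within distance $2r$. By exchangeability of the other $2n-1$ points, this has probability at most $2^{1-k}$ for each $j$. Hence $EN\le C\log n$. ■

### 4.2 The Duality Approach

In Definition 9, Theorem 10 and Lemma 11, the space $\mathcal X$ is finite and all random variables take finitely many values.

**Definition 9 (Noise and entropy)** *A random signed measure $\nu$ is a* noise *if*

$$Ee^{n\nu(f)}\le\exp\big(nP(\cosh f-1)\big)\qquad\text{for all }f:\mathcal X\to\mathbb R.\tag{5}$$

*The* entropy *of a signed measure is $H(\mu)=\sum_z|\mu(z)|\log^+\big(|\mu(z)|/P(z)\big)$.*

For iid points, $G$ is a noise because $Ee^{nG(f)}=P(\cosh f)^n$. For fixed points it is a noise with respect to $P=P_n$. The zero measure is a noise. Negatives, convex combinations and conditional expectations of noises are noises. Taking $f$ supported on a single point shows that a noise vanishes outside the support of $P$. The entropy is convex and increases with $|\mu|$.

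The following inequality is the core of the argument. Its proof is given in Appendix A.

**Theorem 10 (Transportation inequality)** *Let $\eta,\xi$ be random signed measures, let $\nu_1,\nu_2$ be noises, and let $\lambda\ge\max(\|\eta\|_1,\|\xi\|_1)$ be a random number. Whatever their joint law, and with $0/0=0$,*

$$E\,\frac{d(\eta,\xi)}\lambda\le E\|\eta-\nu_1\|_{AE}+E\|\xi-\nu_2\|_{AE}+\frac{C(1+EH(\eta))}{\sqrt n}.$$

We will apply it to the measure that Lemma 1 extracts from a witness. For fixed points this measure has entropy zero. For iid points its entropy can be arbitrarily large, and we first replace it by a measure of bounded entropy. This step is in the spirit of the dense models of Green and Tao (2008). The factor 3 that it costs accounts for the difference between the distortions 2 and 4.

**Lemma 11 (Resampling)** *Let $W=(x,y)$ be coupled with an iid sample from $P$, and put $g=(d_y-d_x)/2$. Let the signed measure $\zeta$ be a function of $W$ with $|\zeta|\le E[P_n\mid W]$. Then there is a signed measure $\eta$, also a function of $W$, such that*

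1. *$(\zeta-\eta)/2$ is a noise,*
2. *$EH(\eta)\le6$,*
3. *$E(\|\eta\|_1-\|\zeta\|_1)_+\le4/\sqrt n$,*
4. *$E\eta(g)\ge E\big[\tfrac12\|\zeta\|_1d(x,y)-3\zeta^+(d_x)-3\zeta^-(d_y)\big]-10/\sqrt n$.*

**Proof** Put $\bar P=E[P_n\mid W]$. Given the sample and $W$, give $X_i$ the mark $M_i=\pm1$ with probability $\zeta^\pm(X_i)/\bar P(X_i)$, and the mark 0 otherwise. Let $\tau_i$ be new independent fair signs. Call $i$ *visible* if $\tau_i=1$ and *hidden* otherwise. Define

$$\alpha_1=\frac2n\sum_{i\text{ visible},\,M_i=1}\delta_{X_i},\qquad\alpha_2=\frac2n\sum_{i\text{ hidden},\,M_i=1}\delta_{X_i},$$

and define $\beta_1,\beta_2$ in the same way from the mark $-1$. Then $E[\alpha_j\mid W]=\zeta^+$ and $E[\beta_j\mid W]=\zeta^-$ for $j=1,2$.

Let $U$ consist of $\tau$ and the visible points with their marks. It does not include $W$. We set

$$\tilde\alpha=E[\alpha_2\mid U],\qquad\tilde\beta=E[\beta_2\mid U],\qquad\eta=E[\tilde\alpha-\tilde\beta\mid W].$$

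*Property 1.* The measure $G'=\frac1n\sum_i\tau_iM_i\delta_{X_i}$ is a noise, since $\cosh(M_if)\le\cosh f$. We have $2E[G'\mid U]=\alpha_1-\beta_1-\tilde\alpha+\tilde\beta$. The conditional expectation of this measure given $W$ is $\zeta-\eta$.

*Property 2.* For hidden $i$, let $Q_i$ be the law of $X_i$ given $U$. Fix $\tau$. The hidden points are independent, so $E\sum_i\mathrm{KL}(Q_i\|P)$ is at most their joint mutual information with $U$. They are also independent of the visible points, and the marks take at most $3^n$ values. This information is therefore at most $n\log3$.

Now $\tilde\alpha+\tilde\beta\le\frac1n\sum_{i\text{ hidden}}2Q_i$. Since $u\log^+u\le u\log u+1/e$, we have $H(2Q_i)\le3+2\,\mathrm{KL}(Q_i\|P)$. Convexity gives $EH(\eta)\le3+2\log3\le6$.

*Property 3.* Let $a_1,a_2,\tilde a$ be the masses of $\alpha_1,\alpha_2,\tilde\alpha$. Then

$$E|\tilde a-a_1|\le E|a_2-a_1|\le2/\sqrt n.\tag{6}$$

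The same holds for $\beta_1,\beta_2,\tilde\beta$. The claim follows by conditioning on $W$.

*Property 4.* Write $\alpha_1=a_1\mu$, where $\mu$ is a probability measure determined by $U$. The triangle inequality gives

$$\tilde\alpha(d_x)\le\tilde a\,\mu(d_x)+d(\mu,\tilde\alpha),\qquad d(\mu,\alpha_2)\le a_2\,\mu(d_x)+\alpha_2(d_x).$$

Moreover, $E\,d(\mu,\tilde\alpha)=E\,d(\mu,\alpha_2)$. Using (6) we obtain

$$E\tilde\alpha(d_x)\le2E\alpha_1(d_x)+E\alpha_2(d_x)+4/\sqrt n=3E\zeta^+(d_x)+4/\sqrt n.$$

Since $g\ge d(x,y)/2-d_x$, another application of (6) yields

$$E\tilde\alpha(g)\ge E\big[\tfrac12\|\zeta^+\|_1d(x,y)-3\zeta^+(d_x)\big]-5/\sqrt n.$$

The inequality $-g\ge d(x,y)/2-d_y$ gives the corresponding bound for $-E\tilde\beta(g)$. Adding the two proves the claim. ■

**Theorem 12 (Distortions 2 and 4)** *Let $\mathcal X$ be any space as in Section 2. For any $n$ points there is a 2-embedding with $\hat R_n(\Phi)\le C/\sqrt n$. For all $P$ and $n$ there is a 4-embedding with $R_n(\Phi,P)\le C/\sqrt n$. Both are given by norming families.*

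**Proof** First let $\mathcal X$ be finite, and fix a witness. Apply Lemma 1 to $\lambda m_{xy}$ and $\nu$ to obtain $\zeta$. Let $c_1$ be the quantity (2), and put

$$c_2=\|\zeta-\nu\|_{AE},\qquad c=\|\lambda m_{xy}-\nu\|_{AE},\qquad g=(d_y-d_x)/2.$$

Then $c_1+c_2\le c$ and $\|\zeta\|_1\le2\lambda$. Every signed measure $\eta$ satisfies $d(\eta,-\lambda m_{xy})=2\lambda\,\eta(g)$.

*Fixed points.* Here $|\zeta|\le|\nu|\le P_n$, so $H(\zeta)=0$ with respect to $P=P_n$. Apply Theorem 10 to the measures $\zeta$ and $-\lambda m_{xy}$, the noises $\nu$ and $-\nu$, and the bound $2\lambda$. It gives

$$E\zeta(g)\le E(c_2+c)+C/\sqrt n.$$

The two inequalities for $g$ used at the end of the previous proof show that $\zeta(g)\ge\lambda d(x,y)-c_1$. Hence $E\lambda d(x,y)\le2Ec+C/\sqrt n$. This bounds (3) for $D=2$.

*Iid points.* As $|\zeta|\le|\nu|\le E[P_n\mid W]$, Lemma 11 provides a measure $\eta$. Put $\nu_1=\nu+\eta-\zeta$, so that $\|\eta-\nu_1\|_{AE}=c_2$. By Property 1,

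$$\tfrac13\nu_1=\tfrac13\nu+\tfrac23\cdot\tfrac12(\eta-\zeta)$$

is a noise. Let $\lambda^*=\max(2\lambda,\|\eta\|_1)$. Apply Theorem 10 to $\eta,\ -\lambda m_{xy},\ \nu_1,\ -\nu,\ \lambda^*$, all divided by 3. With Property 2 we get

$$E\Big[\frac{2\lambda}{\lambda^*}\,\eta(g)\Big]\le E(c_2+c)+C/\sqrt n.$$

Since $|\eta(g)|\le\lambda^*$, removing the factor $2\lambda/\lambda^*$ changes the left side by at most $E(\lambda^*-2\lambda)$. This is at most $4/\sqrt n$ by Property 3. Property 4 gives $E\eta(g)\ge E[\lambda d(x,y)-3c_1]-10/\sqrt n$. Together,

$$E\lambda d(x,y)\le E(3c_1+c_2+c)+C/\sqrt n\le4Ec+C/\sqrt n.$$

This bounds (3) for $D=4$. By Theorem 6, both claims hold for finite spaces.

*General spaces.* Suppose first that the points are fixed or that $P$ has finite support. The families $(f_{xy})$ in $\mathcal B$ with $E\sup_{x\ne y}|G(f_{xy})|\le C/\sqrt n$ form a compact set for pointwise convergence. The norming condition for each pair is closed. Any finitely many of these conditions can be met: solve the problem on a finite subspace containing the support and the pairs, extend the functions to members of $\mathcal B$, and set all other functions to zero. By compactness, all conditions can be met at once.

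For arbitrary $P$, separability gives a Borel map $T:\mathcal X\to\mathcal X$ with finite range and $E\,d(X_1,TX_1)\le1/n$. Take the embedding constructed for the law of $TX_1$. It is 1-Lipschitz, so its complexity under $P$ is larger by at most $1/n$. ■

### 4.3 Consequences for Classification

Let $\Phi$ be the 4-embedding of Theorem 12. Consider decision functions $f=T\circ\Phi+b$ with a linear functional $\|T\|\le1$ and $|b|\le1$. Let the labels $Y\in\{\pm1\}$ have any conditional distribution, and fix $\gamma>0$. By the standard margin bound (cf. Koltchinskii and Panchenko, 2002), with probability at least $1-\delta$ all these functions satisfy

$$\Pr(Yf(X)\le0)\le\frac{\#\{i:\ Y_if(X_i)\le\gamma\}}n+\frac C{\gamma\sqrt n}+\sqrt{\frac{\log(1/\delta)}{2n}}.$$

This is the usual bound for support vector machines, now on an arbitrary bounded separable metric space. For all $x,y$ and $r<d(x,y)/8$, the class contains a function that separates the balls of radius $r$ around $x$ and $y$ with margin $d(x,y)/8-r$.

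## 5. Negative Results

### 5.1 Block Spaces

The three thresholds come from one construction, which extends an example of Ashlagi et al. (2026). Let $Z$ be a finite set with a family of nonempty subsets, called *blocks*. Two points, possibly equal, are *linked* if they lie in a common block. Two blocks are *$L$-separated* if every chain of linked points from one to the other has at least $L$ links.

For $L\ge1$, the *block space* consists of the points of $Z$ and one new point for each block. Join each block to its elements by edges of length $1/(2L+2)$. The metric is the path metric, truncated at 1.

**Lemma 13 (Separated blocks)** *Let $\alpha,\beta$ be probability measures on two $L$-separated blocks $A,B$. Every $D$-embedding of the block space satisfies*

$$\|\alpha(\Phi)-\beta(\Phi)\|\ge\frac1D-\frac1{L+1}.$$

**Proof** The points representing $A$ and $B$ have distance 1. Their images are within $1/(2L+2)$ of $\alpha(\Phi)$ and $\beta(\Phi)$, respectively. ■

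### 5.2 Sharpness of the Rates

The first example covers all distortions. The other three use Lemma 13 with $L=1,2,3$.

**Example 1 (Any distortion)** Take two points at distance 1. One of their images has norm at least $1/(2D)$. Let $P$ be uniform, or let each point occur at least $\lfloor n/2\rfloor$ times in the sample. By Lemma 2 and Khintchine's inequality, $R_n(\Phi,P)$ and $\hat R_n(\Phi)$ are at least $1/(CD\sqrt n)$.

**Example 2 (Fixed points, $D<2$)** Let $Z$ consist of $n$ distinct sample points, and let all nonempty subsets be blocks. Put $k=\lfloor n/2\rfloor$. The measure $\frac1k\sum_{i\le k}\sigma_i(\delta_{X_{2i-1}}-\delta_{X_{2i}})$ is a difference of probability measures on disjoint blocks, and disjoint blocks are 1-separated. Lemmas 13 and 2 give

$$\frac1D-\frac12\le\frac{2n}k\hat R_n(\Phi)\le6\hat R_n(\Phi).$$

**Example 3 ($D<3$)** Let $Z=\{0,1\}^M$. Under $P$ the coordinates are independent and equal 1 with probability $1/(2n)$. A nonempty set is a block if its members have a 1 in a common coordinate.

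In a given coordinate, a sample of size $n$ contains a 1 with probability at most $1/2$. So we can couple two samples, independently across coordinates, such that no coordinate contains a 1 in both. For large $M$, both samples are blocks with probability at least $1/2$. They are then 2-separated, because linked points share a 1. Lemmas 13 and 2 give

$$\frac12\Big(\frac1D-\frac13\Big)\le4R_n(\Phi,P).$$

**Example 4 ($D<4$)** Let $K=2\lfloor n^{1/3}\rfloor$, so that $n^{1/3}\le K\le n$. The set $Z$ is a disjoint union of clusters $Z_1,\dots,Z_K$. Points have coordinates indexed by

$$(i,t,m)\in\{1,\dots,K\}\times\{\pm1\}^K\times\{1,\dots,M\}.$$

At $(i,t,m)$, a point of $Z_j$ carries a sign if $j=i$. If $j\ne i$, it is either *flagged* or not. Under the distribution $P^{(j)}$ on $Z_j$, the coordinates are independent, signs are fair, and flags have probability $2^{-n}/(2n)$. Let $P=\frac1K\sum_jP^{(j)}$.

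For $s\in\{\pm1\}^K$, an *$s$-array* consists of rows $A_j\in Z_j^n$, $j\le K$, with two properties:

- (a) If a member of $A_j$ is flagged at $(i,t,m)$, then all members of $A_i$ have the sign $t_js_is_j$ there.
- (b) For each $i$ there is an $m$ such that all members of all rows $A_j$, $j\ne i$, are flagged at $(i,s,m)$.

For every nonconstant $s$ and every $s$-array, we declare $A^+=\bigcup_{s_j=1}A_j$ and $A^-=\bigcup_{s_j=-1}A_j$ to be blocks.

*These two blocks are 3-separated.* Property (a) implies the following rule: if a point of $Z_j$ is flagged at $(i,t,m)$, then every point of $Z_i$ linked to it has the sign $t_j$ there. Suppose that $z\in Z_i$ is linked to both $a\in A_j$ and $b\in A_l$, where $s_j=-s_l$. This also covers shorter chains, since $a$ is linked to itself.

If $i\ne j,l$, then by (b) both $a$ and $b$ are flagged at some $(i,s,m)$. The rule gives $z$ both signs $s_j$ and $s_l$ there, which is impossible. If $i=j$, then $a$ and $z$ lie in the same row of some $s'$-array, so both are flagged at some $(l,s',m)$. The link to $z$ gives $b$ the sign $s'_j$ there. But (a), applied to the original array, gives it the sign $-s'_j$. The case $i=l$ is symmetric.

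*Samples can be coupled to form arrays.* Fix $s$ and treat the coordinates independently. At $(i,t,m)$, draw the $n$ signs of row $i$. Let $E_j$ be the event that they all equal $t_js_is_j$. It has probability $2^{-n}$. Given the signs, draw the flags of the other rows independently, as follows. Outside $E_j$, row $j$ gets no flags. On $E_j$, each nonempty flag pattern gets $2^n$ times its probability under iid sampling. These numbers sum to at most $1/2$, and the empty pattern gets the rest.

Each row $A_j$ is then an iid sample from $P^{(j)}$, and (a) holds. For $t=s$ the events $E_j$ coincide, so each $m$ has the same positive probability of satisfying the condition in (b). For large $M$ and every $s$, we thus obtain an $s$-array with probability at least $1/2$.

*The lower bound.* Choose $s_{2j}=-s_{2j-1}$ by independent fair coins. Write $R=R_n(\Phi,P)$ and $\mu_j=P^{(j)}(\Phi)$. By Lemma 2, the mean of $\Phi$ over row $j$ has expected distance at most $2KR$ from $\mu_j$. Lemma 13 gives

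$$\frac12\Big(\frac1D-\frac14\Big)\le\frac2KE\Big\|\sum_js_j\mu_j\Big\|+4KR\le\frac4KE\Big\|\sum_j\sigma_j\mu_j\Big\|+4KR.$$

Let $T_j$ be the sum of the Rademacher signs of the sample points in $Z_j$. The law of $(T_j)$ is invariant under sign changes of its coordinates. Two applications of Jensen's inequality therefore give

$$nR\ge E\Big\|\sum_jT_j\mu_j\Big\|\ge E|T_1|\cdot E\Big\|\sum_j\sigma_j\mu_j\Big\|.$$

As $ET_1^2=n/K$ and $ET_1^4\le4(n/K)^2$, Hölder's inequality yields $E|T_1|\ge\frac12\sqrt{n/K}$. Hence

$$\frac12\Big(\frac1D-\frac14\Big)\le\big(8\sqrt{n/K}+4K\big)R\le16n^{1/3}R.$$

Together with Theorems 7 and 12, these four examples prove Theorems 3 and 4.

### 5.3 Dependence on the Distribution and the Sample Size

To defeat larger distortions we take samples inside samples. An *$L$-system* consists of a finite set with blocks, a distribution of full support on it, and a random pair $(\alpha,\beta)$ of probability measures. The supports of $\alpha$ and $\beta$ must be $L$-separated blocks with probability greater than $1/2$. A single point is a 0-system.

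**Lemma 14 (Refinement)** *Given $n$ and an $L$-system on $(Z,P)$, there is an $(L+1)$-system on a set $Z\times\{0,1\}^I$ of the following form. Its distribution is $\sum_zP(z)Q^z$, where $Q^z$ is a distribution on the points above $z$. Its first random measure is $\sum_z\alpha(z)Q^z_n$. Here, given $(\alpha,\beta)$, each $Q^z_n$ has the law of an empirical measure of $n$ iid points from $Q^z$. The second random measure arises in the same way from $\beta$.*

**Proof** The index set $I$ consists of the pairs $(A,m)$ with $A$ a block and $m\le M$. Let $k_A(z)$ be the least number of links from $A$ to $z$, truncated at $L$. Put $q_L=1/2$ and $q_k=q_{k+1}^n/n$ for $k<L$. Under $Q^z$ the coordinates are independent, and $(A,m)$ is flagged with probability $q_{k_A(z)}$.

A *lift* of a block $F$ consists of $n$ points, not necessarily distinct, above each $z\in F$, subject to one rule. If $z,z'\in F$ satisfy $k_A(z')=k_A(z)+1$ and a chosen point above $z$ is flagged at $(A,m)$, then so are all chosen points above $z'$. The new blocks are all lifts.

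There is a random lift of $F$ in which the points above each $z$ are iid from $Q^z$. Indeed, $k_A$ takes at most two values $k,k+1$ on $F$. At $(A,m)$, draw one vector of $n$ iid flags for each value, and use it above all $z\in F$ with that value. Since $nq_k=q_{k+1}^n$, the vectors can be coupled so that the second is fully flagged whenever the first contains a flag. Do this independently for all coordinates.

If the supports $A,B$ of $\alpha,\beta$ are $L$-separated blocks, lift them independently in this way. Otherwise use independent samples. In the first case, with probability tending to 1 as $M\to\infty$, there is an $m$ such that the whole lift of $A$ and no point of the lift of $B$ is flagged at $(A,m)$.

Suppose that on this event a chain of at most $L$ links joins the two lifts. It projects to a chain from $A$ to $B$, along which $k_A$ must increase by one at every link. The rule then carries the flag to the lift of $B$, a contradiction. For large $M$ we have thus obtained an $(L+1)$-system. ■

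**Proof of Theorem 5** Start from a single point and apply the lemma $L$ times, with sample sizes $n_1,\dots,n_L$. This gives sets $Z_0,\dots,Z_L$ and random measures $\alpha_j,\beta_j$ on $Z_j$. Let $\mathcal X_L$ be the block space of $Z_L$. For $z\in Z_j$, let $P^z$ be the final distribution conditioned on lying above $z$, and put $\Phi_j(z)=P^z(\Phi)$. Lemma 2 and Jensen's inequality give

$$E\|\alpha_j(\Phi_j)-\alpha_{j-1}(\Phi_{j-1})\|\le2\max_{z\in Z_{j-1}}R_{n_j}(\Phi,P^z),$$

and likewise for $\beta$. Since $\alpha_0=\beta_0$ and $\Phi_L=\Phi$ on $Z_L$, Lemma 13 implies

$$\frac1{4D}\le4\sum_{j=1}^L\max_{z\in Z_{j-1}}R_{n_j}(\Phi,P^z)\qquad\text{whenever }L+1\ge2D.\tag{7}$$

Taking $L=\lfloor2D\rfloor$ and all $n_j=n$ proves the first claim.

For the second claim, construct $\mathcal X_L$ for every $L\ge1$. Choose $n_j>L$ successively so that $\varepsilon_{n_j}\le8^{-L}p_{j-1}$, where $p_{j-1}$ is the smallest probability of a point of $Z_{j-1}$. Form the disjoint union of all $\mathcal X_L$ and one further point. Scale the metric of $\mathcal X_L$ by $2^{-L}$. Put $\mathcal X_L$ at distance $2^{-L}$ from the further point and from all $\mathcal X_{L'}$ with $L'>L$. This space is compact. Let $P$ be the mixture of the final distributions with weights $2^{-L}$.

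By Lemma 2, $R_{n_j}(\Phi,P^z)\le4^{-L}R_{n_j}(\Phi,P)/\varepsilon_{n_j}$ for $z\in Z_{j-1}$. After scaling, (7) shows that for each $L\ge2D$ some $n>L$ satisfies

$$R_n(\Phi,P)/\varepsilon_n\ge2^L/(16DL).$$

The right side tends to infinity. ■

## 6. Discussion

We have seen that the dependence on dimension in the complexity of metric space embeddings can be removed at a fixed price in distortion. A factor 3 in the distances gives a uniform rate, and a factor 4 gives the rate of a Hilbert space. Both factors and both rates are optimal. For an individual finite space, Theorem 6 expresses the smallest complexity exactly.

These results concern capacity. A small space preserves the distance of every pair, but it need not give a large margin to every labeling that has one in the Arens-Eells space. Which of the spaces with complexity $O(n^{-1/2})$ suits a given classification problem remains a modeling question.

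The optimal embedding of Theorem 12 comes from a minimax argument and uses $P$ itself. We do not know whether the logarithm in Proposition 8 can be removed by an efficient construction from unlabeled data. Theorem 5 also leaves open which particular spaces have one good embedding for all distributions. The edit distance and the earth mover's distance are natural cases to study.

## Appendix A. Proof of Theorem 10

The idea is to forget everything about the two measures except a small sample from $\eta$. A noise conditioned on so little information is spread out. Transporting $\xi$ onto it therefore produces a measure of small entropy. We then exchange the roles of the two measures and repeat. The transportation costs telescope, and the sampling errors are summable.

Conditioning on a few samples is borrowed from the pinning method (Montanari, 2008; Raghavendra and Tan, 2012). The sampling error is controlled as in Xu and Raginsky (2017). We will repeatedly use the variational inequality (cf. Boucheron et al., 2013)

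$$Q(F)\le\mathrm{KL}(Q\|\pi)+\log\pi(e^F).\tag{8}$$

For now fix numbers $\lambda\ge3/\sqrt n$ and $h\ge0$. Let $\pi$ be the product of $P$ and the uniform distribution on $\{\pm1\}$. For a signed measure $\eta$ with $t=\|\eta\|_1/\lambda\le1$, define the probability measure

$$Q_\eta(z,s)=(s\eta(z))_+/\lambda+(1-t)\pi(z,s).$$

The mean of $s\delta_z$ under $Q_\eta$ is $\eta/\lambda$. Convexity of the divergence gives

$$\mathrm{KL}(Q_\eta\|\pi)\le H(\eta/\lambda)+t\log(2/t)\le1+H(\eta/\lambda).\tag{9}$$

A *state* is a random quadruple $(\eta,\xi,\nu_1,\nu_2)$ such that $\|\eta\|_1,\|\xi\|_1\le\lambda$ and both $\nu_i$ satisfy (5) with an extra factor $e^h$ on the right. Its *value* and its *spread* are

$$V=E\Big[\frac{d(\eta,\xi)}\lambda-\|\eta-\nu_1\|_{AE}-\|\xi-\nu_2\|_{AE}\Big],\qquad\kappa=1+EH(\eta/\lambda).$$

**Lemma 15 (One step)** *Let $\lambda\le\theta\le1$. For every state of finite spread there is a state whose spread $\kappa'$ and value $V'$ satisfy*

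$$\kappa'\le1+\log\frac\theta\lambda+\frac\kappa4+\frac{2h}{n\lambda^2},\qquad V\le V'+6\sqrt{\frac{\kappa'\lambda}{n\theta}}.$$

*Its last two components are conditional expectations of $\nu_2$ and $\nu_1$.*

**Proof** Put $k=\lfloor n\lambda\theta/8\rfloor$. Since $n\lambda\theta\ge9$, we have $k\ge n\lambda\theta/16$. Given the state, draw $Y=((z_i,s_i))_{i\le k}$ iid from $Q_\eta$, and let $\hat\eta=\frac\lambda k\sum_is_i\delta_{z_i}$. A bar denotes conditional expectation given $Y$. Lemma 1, applied to $\bar\xi$ and $\bar\nu_2$, provides a measure $\zeta$ that is a function of $Y$. The new state is $(\zeta,\bar\eta,\bar\nu_2,\bar\nu_1)$.

*The spread.* On the support of $P$ put $u=|\bar\nu_2|/P$ and $f_Y=\operatorname{sgn}(\bar\nu_2)\log(1+u)$. Set $f_Y=0$ elsewhere, and set $f_y=0$ for values $y$ that $Y$ does not take. For each realization of the state, apply (8) to $Q_\eta^k$, $\pi^k$ and

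$$F(y)=n\nu_2(f_y)-nP(\cosh f_y-1).$$

For fixed $y$ we have $Ee^{F(y)}\le e^h$. Taking expectations and using (9) and Jensen's inequality, we get

$$nE\big[\bar\nu_2(f_Y)-P(\cosh f_Y-1)\big]\le k\kappa+h.$$

As $\cosh\log(1+u)-1=\frac{u^2}{2(1+u)}\le\frac12u\log(1+u)$, it follows that

$$E\,P\big(u\log(1+u)\big)\le2(k\kappa+h)/n.$$

Bernoulli's inequality gives $\log^+(u/\lambda)\le\log(\theta/\lambda)+\theta^{-1}\log(1+u)$. Since $|\zeta|\le uP$ and $\|\zeta\|_1\le\lambda$, we obtain

$$\kappa'\le1+\log\frac\theta\lambda+\frac{2(k\kappa+h)}{n\lambda\theta}.$$

This implies the first bound.

*The value.* Given the old state, $\hat\eta$ has mean $\eta$. Both $\hat\eta$ and $\zeta$ are functions of $Y$. Using (1),

$$E\,d(\eta,\xi)=E\,d(\hat\eta,\bar\xi)\le E\,d(\bar\eta,\zeta)+E\,d(\hat\eta-\eta,\zeta)+\lambda E\|\bar\xi-\zeta\|_{AE}.$$

By Lemma 1 and Jensen's inequality,

$$E\|\bar\xi-\zeta\|_{AE}+E\|\zeta-\bar\nu_2\|_{AE}\le E\|\xi-\nu_2\|_{AE},\qquad E\|\bar\eta-\bar\nu_1\|_{AE}\le E\|\eta-\nu_1\|_{AE}.$$

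Hence $V\le V'+E\,d(\hat\eta-\eta,\zeta)/\lambda$. The last term equals $\lambda E\,Q_\zeta(\Gamma)$, where $\Gamma(z,s)=s\,d(\hat\eta-\eta,\delta_z)/\lambda$.

Given the old state, $\Gamma(z,s)$ is a centered average of $k$ independent variables in $[-1,1]$. Hoeffding's lemma gives $Ee^{t\Gamma(z,s)}\le e^{t^2/(2k)}$. By (8) and (9),

$$t\,E\,Q_\zeta(\Gamma)\le\kappa'+t^2/(2k)\qquad\text{for all }t>0.$$

Optimizing over $t$ yields $\lambda E\,Q_\zeta(\Gamma)\le\lambda\sqrt{2\kappa'/k}\le6\sqrt{\kappa'\lambda/(n\theta)}$. ■

**Proof of Theorem 10** We may assume that $EH(\eta)<\infty$. Replace $\lambda$ by $\ell/\sqrt n$, where $\ell=\lceil\lambda\sqrt n\rceil+3$. By (1), this changes the left side by at most $4/\sqrt n$.

Condition on a value of $\ell$, with probability $p_\ell>0$, and write $E_\ell$ for the conditional expectation. We obtain a state with $h=\log(1/p_\ell)$. Put

$$b=2h/\ell^2,\qquad J=\lfloor\log^+(1/\lambda)\rfloor,$$

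and call this state number $J$. For $j=J-1,\dots,0$, apply Lemma 15 with $\theta=\lambda e^j$ to pass from state $j+1$ to state $j$. The spreads satisfy $\kappa_j\le1+j+b+\kappa_{j+1}/4$, and therefore

$$\kappa_j\le2(1+j+b)+4^{j-J}\kappa_J.$$

We have $e^{-J}\le e\lambda$ and $\lambda H(\eta/\lambda)\le H(\eta)+\lambda\log^+(1/\lambda)\le H(\eta)+1/e$. So $e^{-J}\kappa_J\le2+eE_\ell H(\eta)$, and

$$e^{-j}\kappa_j\le2(1+j+b)e^{-j}+(e/4)^{J-j}\big(2+eE_\ell H(\eta)\big)\qquad(0\le j\le J).$$

The square roots of these bounds are summable uniformly in $J$. Consequently,

$$\sqrt n\,(V_J-V_0)+\kappa_0\le C\big(1+b+E_\ell H(\eta)\big).\tag{10}$$

It remains to bound the value of state 0, which we write as $(\eta',\xi',\nu_1',\nu_2')$. Define the convex function

$$\Psi(\nu)=\sum_{z,s}\pi(z,s)\exp\big(\sqrt n\,s\,\nu(d_z)\big).$$

By (1), $V_0\le E_\ell\,d(\eta',\nu_2')/\lambda$. Apply (8) to $Q_{\eta'}$ and $F(z,s)=\sqrt n\,s\,\nu_2'(d_z)$. With $\log\Psi\le\Psi$, this gives

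$$\sqrt n\,V_0\le\kappa_0+E_\ell\Psi(\nu_2')\le\kappa_0+E_\ell\big[\Psi(\nu_1)+\Psi(\nu_2)\big].\tag{11}$$

The last step holds because $\nu_2'$ arises from $\nu_1$ or $\nu_2$ by repeated conditional expectations.

Finally, add (10) and (11) and average over $\ell$. By (5), $E\Psi(\nu_i)\le\exp\big(n(\cosh(n^{-1/2})-1)\big)\le2$. Moreover,

$$Eb=2\sum_{\ell\ge3}\frac{p_\ell\log(1/p_\ell)}{\ell^2}\le\frac2e\sum_{\ell\ge3}\frac1{\ell^2}\le1.$$

Hence the average of the initial values $V_J$ is at most $C(1+EH(\eta))/\sqrt n$, which is the assertion. ■
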